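# Cooperative Multi-Channel Access against Adaptive Jamming with Few Control Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how often $m$ secondary users must use a common control channel to obtain the full benefit of cooperation under jamming. In each of $n$ timeslots, every user accesses $k$ of $K$ channels and observes their gains. All users face the same gains, do not collide, and communicate only in $R$ rounds fixed in advance. We assume $n\ge K^3\ln^2 n$. For $k\le K/2$, we show that the minimax regret, averaged over the users, is

$$\sqrt{kKn/\min\{m,\;K/k,\;R+1\}}$$

up to a factor $O(\ln K\sqrt{\ln n})$. The upper bound holds against an adaptive jammer with unlimited memory. With $O(m\ln n)$ rounds, it is within $O(\ln K)$ of what unlimited communication can achieve. With $O(mK\ln n)$ rounds, the same upper bound holds for every family of access strategies, and an analogous pseudo-regret bound holds for every finite linear bandit. Against an oblivious jammer the bounds hold for each user. Against an adaptive jammer they cannot: for $k\le K/2$, a jammer that follows one user forces regret $\Omega(\sqrt{kKn})$ on that user whenever $R\le kn/(4K)$.

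**Index Terms—** Cognitive radio, cooperative learning, jamming attack, combinatorial semi-bandits, communication complexity.

## I. Introduction

A secondary user (SU) in a cognitive radio network must find good channels while it transmits. Under jamming, channel quality follows no statistical model, and the task becomes an adversarial multi-armed bandit (MAB) problem. Zhou, Hu, Jiang and Wu [1] formulated energy-efficient multi-channel access in this way. They proposed that SUs accelerate learning by pooling observations over a common control channel (CCC). Their cooperative algorithm pools in every timeslot, and they left operation without a CCC to future work.

Control signalling consumes the energy and spectrum that learning is meant to save, so it matters how much of it is needed. In a stochastic environment very little is needed, because old estimates remain valid. Under jamming, the ranking of the channels can change many times between two control rounds. An SU that waits for pooled data reacts too late. An SU that reacts to its own data pays for the variance of a single observer. An adaptive jammer can also watch each SU and exploit its estimation errors.

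We show that the network can react immediately and still pay only the pooled variance. If every SU responds *linearly* to its private estimate, then the average response of the network equals the response to the average estimate, although no SU knows that estimate. A linear response is feasible only in a small region. We therefore make it twice as steep as the usual one. An SU that reaches the edge of the region has then earned a surplus, which pays for learning alone until the next round.

The contributions are as follows.

*1)* For $k$-out-of-$K$ access, we determine the trade-off between scheduled control rounds and network-average regret up to logarithmic factors. It is the same for oblivious and adaptive jammers (Theorems 1 and 4).

*2)* With $K$ times as many rounds, we obtain the same regret for an arbitrary family of strategies, such as one defined by a power budget. We also treat linear bandits, where only the total gain is observed (Theorems 2 and 3).

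*3)* We separate protecting the network from protecting each SU. Against an adaptive jammer, the first takes a number of rounds logarithmic in $n$. The second takes a number linear in $n$ (Theorem 5).

Section II reviews earlier work and Section III gives the model. Section IV describes the algorithm and Section V states the results. Sections VI and VII contain the proofs, and Section VIII concludes.

## II. Related Works

A single learner with semi-bandit feedback can achieve regret $O(\sqrt{kKn})$ [2]. Extra observations in each slot reduce adversarial regret [3], and the cooperative bounds of [1] build on this fact.

For stochastic bandits, near-optimal cooperation needs communication that grows at most logarithmically with the horizon [4], [5]. Round lower bounds are given in [6]. These protocols discard arms permanently, which is unsafe under jamming.

The cooperative and distributed adversarial algorithms of [7]–[10] exchange messages throughout the run. When all observations arrive within $D$ slots, the bound of [7] for $k=1$ has order $\sqrt{(D+1+K/m)\,n\ln K}$. A bound of this form gives the full speed-up only if $D=O(1+K/m)$, which means a number of rounds linear in $n$. Limited communication is studied in [11] and [12]. There, different machines receive different data, and the bounds reach order $\sqrt n$ only with polynomially many rounds. Multiplayer bandits with collisions [13] pose a separate coordination problem. We know of no earlier algorithm that obtains the cooperative speed-up with logarithmically many rounds for adversarial semi-bandits, for adversarial linear bandits, or against adaptive adversaries.

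Several ingredients are borrowed. The fact that linear updates commute with averaging underlies the analysis of local stochastic gradient descent on quadratics [14]. Self-concordant barriers were introduced to bandits in [15], and sums of entropy and a logarithmic barrier appear in [16]. Our biased gain estimate is that of EXP3.P [17]. Negative regret pays for a change of algorithm in [18]. The new parts are the steepened response with its switching rule, and an analysis in which disagreement between SUs cancels their individual variance.

## III. Problem Formulation

### A. Cognitive Communication Model

There are $K\ge2$ channels, $m\ge1$ SUs and $n\ge3$ slots. We write

$$L=\ln n,\qquad \Lambda=\ln(3K),$$

and assume throughout that $n\ge K^3L^2$. The letter $C$ denotes absolute constants that may change from line to line.

The set of access strategies is $\mathcal S\subseteq\{0,1\}^K$. Each strategy uses at most $k$ channels, where $1\le k\le K$, and each channel belongs to some strategy. In the *$k$-out-of-$K$ model* of [1], $k<K$ and $\mathcal S$ consists of all $k$-subsets. Let $X$ be the convex hull of $\mathcal S$.

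In slot $t$ the environment fixes a gain vector $g_t\in[0,1]^K$, for example the normalized energy efficiencies of the channels. SU $u$ chooses $a_t^u\in\mathcal S$, earns $\langle a_t^u,g_t\rangle$, and observes $g_{t,f}$ for each channel $f$ that it chose. The vector $g_t$ is common to all SUs, and they do not interfere with one another.

An *$R$-round protocol* fixes in advance at most $R$ slot boundaries at which the SUs may exchange messages. There is no other communication. The lower bounds allow arbitrary messages and shared randomness.

### B. Attack Model and Regret

An *oblivious* jammer chooses the gains independently of the SUs' randomness. An *adaptive* jammer may choose $g_t$ from the entire past, including all strategies, messages and internal states. It does not see the random choices of slot $t$. Both know the protocol and its schedule.

The *individual regret* and the *network regret* are

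$$\mathrm{Reg}^u_n=\mathbb E\Big[\max_{a\in\mathcal S}\sum_{t=1}^n\langle a-a_t^u,g_t\rangle\Big],\qquad \mathrm{Reg}_n=\frac1m\sum_{u=1}^m\mathrm{Reg}^u_n .$$

The *network pseudo-regret* is $\max_a\mathbb E\,\frac1m\sum_{t,u}\langle a-a_t^u,g_t\rangle$. All of these use the realized gains. They differ from the policy regret of [19].

### C. Preliminaries

Let $\varphi$ be a standard self-concordant function on a bounded, relatively open convex set, tending to infinity at the boundary. Its conjugate $F$ is finite everywhere and self-concordant. If $x=\nabla F(y)$, then $\nabla^2F(y)$ is the inverse of $\nabla^2\varphi(x)$ on the direction space of the domain, and is zero on the orthogonal complement. Define the seminorm

$$|w|_x^2=w^\top\nabla^2F(y)\,w .$$

We use the following facts. The first three are in [20].

**(F1)** If $h$ lies in the direction space and $h^\top\nabla^2\varphi(x)h\le r^2<1$, then $x+h$ is in the domain and $\nabla^2\varphi(x+h)\preceq(1-r)^{-2}\nabla^2\varphi(x)$.

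**(F2)** The same Hessian inequality holds for $F$. Hence, for $|w|_x\le1/6$,
$$F(y+w)\le F(y)+\langle x,w\rangle+\tfrac34|w|_x^2 .$$

**(F3)** If $\Theta$ is a $\nu$-self-concordant barrier for $X$ with minimizer $x^\circ$, then $p(a)=(1-1/n)a+x^\circ/n$ satisfies $\Theta(p(a))\le\Theta(x^\circ)+\nu L$ for every $a\in X$.

**(F4)** The conjugate of $y\mapsto\ln\int_Xe^{\langle y,z\rangle}dz$, with the integral taken in the affine hull of $X$, is an $O(K)$-self-concordant barrier for $X$. It is called the entropic barrier [21].

**(F5)** Let $\xi$ be the final value of a martingale in a Euclidean space, started at zero. Suppose its increments have norm at most $a$, and their conditional second moments sum to at most $\omega^2$. Then, by [22, Thm. 3.4],
$$\mathbb P(\|\xi\|\ge r)\le2\exp\big(-r^2/(2\omega^2+2ar/3)\big).$$

**(F6)** If $x\in[0,1]^K$ sums to the integer $k$, dependent rounding [23] gives a random $k$-subset $a$ with mean $x$ and pairwise nonpositive covariances. The rows of $\mathrm{Cov}(a)$ sum to zero, so diagonal dominance gives $\mathrm{Cov}(a)\preceq2\,\mathrm{diag}(x)$.

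## IV. The Linear-Response Access Algorithm

The Linear-Response Access (LRA) algorithm uses a regularizer $\varphi(x)=\sum_{j=1}^J\varphi_j(x_j)$ with $J$ *components*. Each $\varphi_j$ is as in Section III-C and has conjugate $F_j$. There are two configurations.

- *Whole:* $J=1$, and the domain of $\varphi_1$ is the relative interior of $X$.
- *Split:* this is for the $k$-out-of-$K$ model only. Here $J=K$, each channel is a component, and each $\varphi_j$ has domain $(0,1)$.

We write $|w|_x^2=\sum_j|w_j|_x^2$ for the sum of the squared component seminorms. A *sampler* takes a point $x$, draws a strategy with mean $x$, and returns an estimate $v$ of the gain vector. The SUs run their samplers with independent randomness.

---

**Algorithm 1: LRA**

**Input:** step size $\alpha$, block length $B$, regularizer $\varphi$, and a sampler.

Set the public vector $y=0$ and $c_0=2^{-8}$. Cut time into blocks of $B$ slots, the last possibly shorter. In each block:

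**1.** *(Split only.)* Add a multiple of $\mathbf 1$ to $y$ so that $\sum_jF_j'(y_j)=k$.

**2.** For each component, define $\|w\|_j^2=w^\top\nabla^2F_j(y_j)w$ and
$$Q_j(w)=F_j(y_j)+\langle\nabla F_j(y_j),w\rangle+\|w\|_j^2,\qquad S_j(w)=F_j(y_j+w)+c_0 .$$
Each SU $u$ sets $w^u=0$ and $G_j^u=Q_j$ for all $j$. A component is *linear* while $G_j^u=Q_j$, and *solo* once $G^u_j=S_j$.

**3.** In each slot $t$, each SU $u$ does the following.

- **(a)** Run the sampler at $x_t^u=(\nabla G_j^u(w_j^u))_{j\le J}$, obtain $v_t^u$, and add $\alpha v_t^u$ to $w^u$.
- **(b)** Make solo every linear component with $\|w_j^u\|_j\ge1/8$.
- **(c)** *(Split only.)* Minimize $\sum_jG_j^u(w_j^u-\lambda)+k\lambda$ over those $\lambda$ with $\|w_j^u-\lambda\|_j\le1/8$ for all linear $j$. Subtract $\lambda\mathbf 1$ from $w^u$. If any linear components now have norm $1/8$, make them solo and repeat (c).

**4.** Unless this is the last block, use one CCC round to set $y\leftarrow y+\frac1m\sum_uw^u$.

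---

A linear component plays $\nabla F_j(y_j)+2\nabla^2F_j(y_j)w_j^u$. This has twice the slope of follow-the-regularized-leader at $y$. A solo component runs ordinary follow-the-regularized-leader. The constant $c_0$ does not affect play; it records the surplus available at a switch.

## V. Performance Results

### A. Upper Bounds under Adaptive Jamming

**Theorem 1.** In the $k$-out-of-$K$ model with $n\ge K^3L^2$, split LRA can be tuned to use at most $R$ rounds and to satisfy, against every adaptive jammer,

$$\mathrm{Reg}_n\le C\Lambda\sqrt{\frac{kKn}{\sigma}},\qquad \sigma=\min\Big\{m,\ \frac Kk,\ \frac{R+1}{L}\Big\}.$$

The cap $K/k$ is the number of SUs needed to observe all channels in every slot.

**Theorem 2.** For any strategy set $\mathcal S$ as in Section III-A and $n\ge K^3L^2$, whole LRA can be tuned to use at most $R$ rounds and to satisfy, against every adaptive jammer,

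$$\mathrm{Reg}_n\le C\Lambda\sqrt{\frac{kKn}{\sigma}},\qquad \sigma=\min\Big\{m,\ \frac Kk,\ \frac{R+1}{KL}\Big\}.$$

Theorem 2 covers a per-slot power budget with finitely many known power levels. Take the coordinates to be channel–power pairs, and let $\mathcal S$ contain the assignments that meet the budget.

**Theorem 3.** Let $\mathcal S\subset\mathbb R^K$ be any finite set and $n\ge K^3L^2$. Suppose that $g_t\in\mathbb R^K$ satisfies $|\langle a,g_t\rangle|\le1$ for all $a\in\mathcal S$, and that SU $u$ observes only $\langle a_t^u,g_t\rangle$. Whole LRA can be tuned to use at most $R$ rounds and to have, against every adaptive jammer, network pseudo-regret at most

$$CK\sqrt{\frac{nL\Lambda}{\sigma}},\qquad \sigma=\min\Big\{m,\ K,\ \frac{R+1}{KL}\Big\}.$$

Up to $\sqrt\Lambda$, this is the single-user bound $O(K\sqrt{nL})$ of [21] divided by $\sqrt\sigma$.

LRA treats the SUs symmetrically. Against an oblivious jammer they therefore have equal expected rewards, and Theorems 1–3 hold for each SU.

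### B. Lower Bounds

**Theorem 4.** In the $k$-out-of-$K$ model with $k\le K/2$ and $n\ge K^3L^2$, every $R$-round protocol has an oblivious jammer for which

$$\mathrm{Reg}_n\ge \frac1C\sqrt{\frac{kKn}{s}},\qquad s=\min\Big\{m,\ \frac Kk,\ R+1\Big\}.$$

Thus Theorem 1 is optimal within $O(\Lambda\sqrt L)$ for all $R$. It is optimal within $O(\Lambda)$ once $R+1\ge L\min\{m,K/k\}$.

**Theorem 5.** In the same setting, let $R\le kn/(4K)$. For every $m$, every $R$-round protocol and every SU $u$, there is an adaptive jammer for which

$$\mathrm{Reg}_n^u\ge\frac1C\sqrt{kKn}.$$

This jammer uses only its own randomness and the last $\lfloor K/k\rfloor$ strategies of SU $u$.

Up to logarithmic factors, $\sqrt{kKn}$ is the regret of an isolated SU. The averaging in Theorem 1 is therefore necessary.

### C. Implementation Issues

Each message is a vector of $K$ real numbers, and only the average of the messages is needed. We count rounds and not bits. Split LRA needs only one-dimensional convex minimization and dependent rounding. Whole LRA needs a barrier for $X$, and we make no claim about its running time.

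## VI. Proofs of the Upper Bounds

### A. A General Bound for LRA

Suppose that, for every playable $x$ and every admissible $g$, the sampler satisfies

$$|v|_x\le M,\qquad \mathbb E|v_j|_x^2\le V\ \ (j\le J),\qquad |\mathbb Ev|_x^2\le V_0,\qquad |\mathbb Ev-g|_x\le\varepsilon. \tag{1}$$

In the split configuration, suppose also that

$$\mathrm{Var}\langle q,v\rangle\le V\sum_jq_j^2\varphi_j''(x_j)\qquad\text{for all }q\in\mathbb R^K. \tag{2}$$

Finally, suppose that for a sufficiently small absolute constant $c\le2^{-9}$,

$$\alpha^2VB\le c/\Lambda,\qquad \alpha M\sqrt J\le c/\Lambda. \tag{3}$$

Fix $x^\circ\in X$ and define $\Pi(y)=\sum_jF_j(y_j)-\langle x^\circ,y\rangle$.

Lemmas 1–3 concern one block of length $\ell\le B$. We condition on the history before the block, and $y$ is the public vector after Step 1. Write $\|w\|^2=\sum_j\|w_j\|_j^2$ and $z_t^u=\alpha v_t^u$. Let $\mathbb E_t$ condition on the past and on $g_t$.

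Let $\iota_{t,j}^u$ indicate that component $j$ of SU $u$ is linear at the start of slot $t$. Let $e^u$ count the solo components of SU $u$ at the end of the block. Using end-of-block values of $G^u_j$ and $w^u$, put

$$\Pi^u=\sum_jG_j^u(w_j^u)-\langle x^\circ,y+w^u\rangle,\qquad \xi_j^u=\sum_t\iota_{t,j}^u\big(z_{t,j}^u-\mathbb E_tz_{t,j}^u\big).$$

**Lemma 1.** Every $x_t^u$ lies in $X$ and in the domain of $\varphi$. If $\iota^u_{t,j}=1$, then $\|\cdot\|_j\le\frac43|\cdot|_{x_t^u}$ on component $j$. Moreover, $\mathbb E\|\xi^u\|^2\le2\alpha^2JV\ell$ and

$$\mathbb E\sum_t\langle x_t^u-x^\circ,z_t^u\rangle\ \ge\ \mathbb E\Pi^u-\Pi(y)-\mathbb E\|\xi^u\|^2-2\alpha^2V_0\ell-2^{-9}\,\mathbb Ee^u .$$

*Proof.* At the start of a slot, each linear component has $\|w_j^u\|_j<1/8$. It therefore plays within local distance $1/4$ of $\nabla F_j(y_j)$. By (F1), this point is in the domain and the norm comparison holds. A solo component plays a value of $\nabla F_j$, which is always in the domain.

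Step 3(c) minimizes over an interval containing zero. The interval is compact if some component is linear. Otherwise the minimum exists because $\sum_jF_j'$ ranges over $(0,K)$. The step ends after at most $K$ repetitions, at an interior minimizer, so the next point played sums to $k$. Step 1 ensures the same for the first slot.

We now follow the expression defining $\Pi^u$ through the block. It starts at $\Pi(y)$.

In Step 3(a), a linear component moves by at most $\frac43\alpha M\le1/24$. Every switch therefore occurs at a point with $1/8\le\|w_j^u\|_j\le1/6$. At such a point, (F2) gives

$$Q_j(w_j^u)-F_j(y_j+w_j^u)\ge\tfrac14\|w_j^u\|_j^2\ge c_0 .$$

So a switch does not increase the expression. Neither does the minimization in Step 3(c), because $\langle x^\circ,\mathbf 1\rangle=k$.

Step 3(a) increases the expression by $\langle x_t^u-x^\circ,z_t^u\rangle$ plus a remainder for each component.

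For a solo component, (F2) bounds the remainder by $|z_{t,j}^u|^2_{x_t^u}$, whose conditional mean is at most $\alpha^2V$. Switches are permanent within a block. These remainders therefore total at most $\alpha^2VB\,\mathbb Ee^u\le2^{-9}\mathbb Ee^u$ in expectation.

For a linear component, the remainder is exactly $\|z_{t,j}^u\|_j^2$. By orthogonality of martingale increments,

$$\mathbb E\sum_{t,j}\iota_{t,j}^u\|z_{t,j}^u\|_j^2=\mathbb E\|\xi^u\|^2+\mathbb E\sum_{t,j}\iota_{t,j}^u\|\mathbb E_tz_{t,j}^u\|_j^2 .$$

By (1) and the norm comparison, the last sum is at most $2\alpha^2V_0\ell$, and the left side is at most $2\alpha^2JV\ell$. ∎

The term $\mathbb E\|\xi^u\|^2$ is the variance cost of learning alone. The next two lemmas recover all but a $1/m$ fraction of it.

For $u\ne u'$, let $I_{uu'}$ be the set of components that are linear for both SUs at the end of the block. Define their *disagreement* as

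$$D_{uu'}=\sum_{j\in I_{uu'}}\|w_j^u-w_j^{u'}\|_j^2 .$$

Let $y^+$ be the public vector after Step 4 and the next Step 1. For the last block, perform these steps in the analysis only.

**Lemma 2.** On every sample path,

$$\sum_u\Pi^u\ge m\Pi(y^+)+c_0\sum_ue^u+\frac1m\sum_{u<u'}D_{uu'} .$$

*Proof.* Fix $j$, and let $U$ be the set of SUs for which $j$ is still linear. If $U$ is nonempty, let $\bar w$ be the mean of their vectors $w_j^u$. Since $Q_j$ is quadratic,

$$\sum_{u\in U}Q_j(w_j^u)=|U|\,Q_j(\bar w)+\frac1{|U|}\sum_{\substack{u<u'\\ u,u'\in U}}\|w_j^u-w_j^{u'}\|_j^2 .$$

We have $\|\bar w\|_j\le1/8$, so $Q_j(\bar w)\ge F_j(y_j+\bar w)$ by (F2). Each SU outside $U$ contributes $F_j(y_j+w_j^u)+c_0$. Apply Jensen's inequality to $F_j$, use $|U|\le m$, and sum over $j$. This proves the claim with $y+\frac1m\sum_uw^u$ in place of $y^+$. Step 1 minimizes $\Pi$ along the direction $\mathbf 1$, so it can only decrease $\Pi$. ∎

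**Lemma 3.** For $u\ne u'$,

$$\mathbb ED_{uu'}\ge\mathbb E\|\xi^u\|^2+\mathbb E\|\xi^{u'}\|^2-2^{-9}\,\mathbb E(e^u+e^{u'})-\sqrt J\alpha\varepsilon\ell-2J/K .$$

*Proof.* Let $\zeta=\xi^u-\xi^{u'}$ and $\rho=2^{-10}$. The two samplers are conditionally independent in each slot. Hence, even against an adaptive jammer,

$$\mathbb E\|\zeta\|^2=\mathbb E\|\xi^u\|^2+\mathbb E\|\xi^{u'}\|^2. \tag{4}$$

*Step 1: a good event.* In the split configuration, write $h_j=F_j''(y_j)$ and $h(I)=\sum_{j\in I}h_j$. Let $\mathcal E$ be the event that the following hold for both $\xi=\xi^u$ and $\xi=\xi^{u'}$:

- (i) $\|\xi_j\|_j\le\sqrt\rho/2$ for every $j$;
- (ii) in the split configuration, for every nonempty $I\subseteq[K]$,
$$h(I)^{-1/2}\Big|\sum_{j\in I}h_j\xi_j\Big|\le\tfrac12\sqrt{\rho(1+|I^c|)}.$$

Each left side is the norm of a martingale whose increments are at most $3\alpha M$. For (ii), this uses the Cauchy–Schwarz inequality.

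The conditional second moments sum to at most $2\alpha^2VB$. For (i), this follows from (1). For (ii), apply (2) with $q_j=\alpha\iota_{t,j}h_j/\sqrt{h(I)}$ on $I$ and $q_j=0$ elsewhere. By Lemma 1, $\varphi_j''(x_{t,j})\le2/h_j$ whenever $\iota_{t,j}=1$.

Each threshold has the form $r=\sqrt{\rho i}/2$ with $1\le i\le J$. By (3),

$$\frac{r^2}{2\alpha^2VB}\ge\frac{\rho\, i\Lambda}{8c},\qquad \frac r{3\alpha M}\ge\frac{\sqrt\rho\, i\Lambda}{6c}.$$

For small $c$, (F5) bounds each failure probability by $2e^{-8i\Lambda}$. At most $K^{i-1}$ sets satisfy $1+|I^c|=i$, so

$$\mathbb P(\mathcal E^c)\le4(K+2)e^{-8\Lambda}\le4e^{-7\Lambda}.$$

Integrating the tail bound (F5) also gives $\mathbb E\|\zeta_j\|_j^4\le1$ for small $c$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|\zeta\|^2\mathbf 1_{\mathcal E^c}\big]\le J\sqrt{\mathbb P(\mathcal E^c)}\le1/K. \tag{5}$$

*Step 2: disagreement on the good event.* Define

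$$d_j^u=\sum_t\iota_{t,j}^u(\mathbb E_tz_{t,j}^u-\alpha g_{t,j}),\qquad d=d^u-d^{u'}.$$

By (1) and Lemma 1, $\|d\|\le3\alpha\varepsilon\ell$.

Let $I=I_{uu'}$. For $j\in I$, all the indicators equal one, so the true gains cancel:

$$w_j^u-w_j^{u'}=\zeta_j+d_j-\delta .$$

Here $\delta$ is the difference between the two SUs' total shifts in Step 3(c). In the whole configuration, $\delta=0$.

Let $P$ be the following orthogonal projection with respect to $\|\cdot\|$. It sets the components outside $I$ to zero. In the split configuration, it also subtracts the $h$-weighted mean on $I$. Then

$$D_{uu'}\ge\|P(\zeta+d)\|^2\ge\|P\zeta\|^2-2\|\zeta\|\,\|d\| .$$

On $\mathcal E$, removing the components outside $I$ lowers $\|\zeta\|^2$ by at most $\rho|I^c|$. In the split configuration, removing the mean lowers it by at most $\rho(1+|I^c|)$ more. This holds although $I$ is random, because (ii) covers all sets.

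We also have $|I^c|\le e^u+e^{u'}$, and $\|\zeta\|\le\sqrt{\rho J}$ on $\mathcal E$. Thus, on $\mathcal E$ and in both configurations,

$$D_{uu'}\ge\|\zeta\|^2-2\rho(e^u+e^{u'})-J/K-\sqrt J\alpha\varepsilon\ell .$$

Use $D_{uu'}\ge0$ on $\mathcal E^c$, take expectations, and apply (4) and (5). ∎

**Lemma 4.** Let $\mathcal P\subset X$ be a finite set in the domain of $\varphi$, and let $\Phi=\max_{\mathcal P}\varphi-\min_X\varphi$. Under (1)–(3),

$$\mathbb E\max_{p\in\mathcal P}\frac1m\sum_{t,u}\langle p-x_t^u,v_t^u\rangle\le\frac{\Phi+\frac{2J}K\lceil n/B\rceil}{\alpha}+2\alpha n\Big(V_0+\frac{JV}m\Big)+\sqrt J\varepsilon n. \tag{6}$$

*Proof.* Sum Lemma 1 over $u$, and substitute Lemmas 2 and 3. Each SU belongs to $m-1$ pairs. The coefficient of $\mathbb E\|\xi^u\|^2$ is therefore

$$-1+\frac{m-1}m=-\frac1m .$$

The coefficient of $\mathbb Ee^u$ is at least $c_0-2^{-9}-2^{-9}=0$. Dividing by $m$, we get for each block

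$$\mathbb E\,\frac1m\sum_{t,u}\langle x_t^u-x^\circ,z_t^u\rangle\ge\mathbb E\Pi(y^+)-\Pi(y)-2\alpha^2\ell\Big(V_0+\frac{JV}m\Big)-\sqrt J\alpha\varepsilon\ell-\frac{2J}K .$$

Sum over the blocks, so that the potentials telescope. The initial potential equals $-\varphi(x)$ for the first point $x$ played, and is thus at most $-\min_X\varphi$.

The final public vector is $\frac\alpha m\sum_{t,u}v_t^u$, plus a multiple of $\mathbf 1$ in the split configuration. In that configuration $\langle p-x^\circ,\mathbf 1\rangle=0$. By Fenchel's inequality, on every path the final potential is at least

$$\max_{p\in\mathcal P}\Big\{\frac\alpha m\sum_{t,u}\langle p-x^\circ,v_t^u\rangle-\varphi(p)\Big\}.$$

Rearranging gives (6). ∎

### B. Semi-Bandit Feedback

*Proof of Theorems 1 and 2.* In both theorems, $\sigma=\min\{m,K/k,J(R+1)/(KL)\}$. For a small absolute constant $c'\le1$, set

$$\beta=\frac{\sigma KL}J,\qquad B=\Big\lceil\frac n\beta\Big\rceil,\qquad \eta=\sqrt{\frac{k\sigma}{Kn}},\qquad \kappa=\frac{c'KL}{k\Lambda},\qquad \alpha=\kappa\eta,\qquad b=\sqrt{\frac{k\Lambda}{Kmn}} .$$

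We have $1\le\beta\le\min\{R+1,n\}$. Hence $B\le2n/\beta$, and there are at most $\lceil\beta\rceil\le R+1$ blocks. Also $Kb^2\le\min\{k,1/\kappa\}$.

*The regularizer.* Let $\varphi(x)=\Theta(x)+\kappa\sum_fx_f\ln x_f$. In the split configuration, take

$$\Theta(x)=-\sum_f\big(\ln x_f+\ln(1-x_f)\big).$$

In the whole configuration, take $\Theta$ to be the entropic barrier of $X$ minus $\sum_f\ln x_f$. In both cases, $\Theta$ is an $O(K)$-self-concordant barrier on $X$.

The function $-\ln x+\kappa x\ln x$ is standard self-concordant, because $2+\kappa x\le2(1+\kappa x)^{3/2}$. Hence so is each $\varphi_j$.

Take $\mathcal P=\{p(a):a\in\mathcal S\}$ as in (F3). On $X$ we have $0\le-\sum_fx_f\ln x_f\le k\Lambda$. Therefore

$$\Phi\le CKL+\kappa k\Lambda .$$

*The sampler.* Draw $a\in\mathcal S$ with mean $x$, using (F6) in the split configuration. Return

$$v_f=\frac{a_fg_f+b}{x_f}.$$

The Hessian of $\varphi$ dominates $\mathrm{diag}(x_f^{-2}+\kappa/x_f)$, so

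$$|w|_x^2\le\sum_f\min\{x_f^2,\ x_f/\kappa\}\,w_f^2 .$$

Consider the two parts of $v$. The vector $(b/x_f)_f$ has squared seminorm at most $Kb^2$. The vector $(a_fg_f/x_f)_f$ has squared seminorm at most $k$, and each of its coordinates contributes at most $1/\kappa$ to the displayed bound in expectation. Its mean is $g$, and $|g|_x^2\le k/\kappa$. Thus (1) holds with

$$M=2\sqrt k,\qquad V=\frac{4K}{J\kappa},\qquad V_0=\frac{4k}\kappa,\qquad\varepsilon=b\sqrt K .$$

In the split configuration, (F6) gives $\mathrm{Var}\langle q,v\rangle\le2\sum_fq_f^2/x_f$, which implies (2). Condition (3) holds for small $c'$, since

$$\alpha^2VB\le\frac{8\kappa\eta^2n}{\sigma L}=\frac{8c'}\Lambda,\qquad \alpha M\sqrt J\le\frac{2c'}\Lambda\,KL\sqrt{\frac\sigma n}\le\frac{2c'}\Lambda .$$

*From estimates to gains.* Let $Y_f=\sum_t\big(g_{t,f}-\frac1m\sum_uv_{t,f}^u\big)$. We have $b\le1$, and $e^r\le1+r+r^2$ for $r\le1$. It follows that

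$$\mathbb E\exp\big(b(g_f-a_fg_f/x_f)\big)\le\exp(b^2/x_f),$$

and so $\mathbb E\exp(b(g_f-v_f))\le1$. Multiplying over the conditionally independent SUs and iterating over slots gives $\mathbb E\exp(bmY_f)\le1$. By Jensen's inequality,

$$\mathbb E\max_{p\in X}\langle p,Y\rangle\le k\,\mathbb E\max\{0,Y_1,\dots,Y_K\}\le\frac{k\Lambda}{bm}.$$

We also have $\mathbb E_t\langle x_t^u,v_t^u\rangle=\mathbb E_t\langle a_t^u,g_t\rangle+bK$. Replacing $a$ by $p(a)$ loses at most $k$ in total gain. So $\mathrm{Reg}_n$ exceeds the left side of (6) by at most $k+bKn+k\Lambda/(bm)$.

Finally, $\frac{2J}K\lceil\beta\rceil\le4\sigma L\le4KL$. Therefore

$$\mathrm{Reg}_n\le\frac{CKL}{\kappa\eta}+\frac{k\Lambda}\eta+8\eta n\Big(k+\frac Km\Big)+3\sqrt{\frac{kKn\Lambda}m}+k .$$

We have $KL/\kappa=k\Lambda/c'$ and $k+K/m\le2K/\sigma$. Every term is therefore $O(\Lambda\sqrt{kKn/\sigma})$. ∎

### C. Aggregate Feedback

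*Proof of Theorem 3.* Let $\varphi$ be the entropic barrier of $X$. Given $x=\nabla F(y)$, use coordinates on the direction space of $X$ in which $\nabla^2\varphi(x)$ is the identity. Write $\|\cdot\|_2$ for the Euclidean norm in these coordinates.

Let $x+Y$ have density proportional to $e^{\langle y,\cdot\rangle}$ on $X$. Then $Y$ is centered, isotropic and log-concave. In particular, its one-dimensional marginals have fourth moments bounded by an absolute constant.

Put $Y'=Y\,\mathbf 1\{\|Y\|_2\le C_1\sqrt K\}$. By Markov's inequality, the truncation has probability at most $C_1^{-2}$. For a large absolute constant $C_1$, the Cauchy–Schwarz inequality then gives

$$\mathbb EY'Y'^\top\succeq\tfrac12\mathrm{Id},\qquad \|\mathbb EY'\|_2\le1/C_1<1 .$$

Let $Z$ equal $Y'$ or $-\mathbb EY'$, each with probability $1/2$. Then $\mathbb EZ=0$ and $\Gamma=\mathbb EZZ^\top\succeq\frac14\mathrm{Id}$. Using (F1) for the second value, we also have $x+Z\in X$.

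The sampler draws $a\in\mathcal S$ with conditional mean $x+Z$ and returns $v=\langle a,g\rangle\Gamma^{-1}Z$. Then $\mathbb Ev$ agrees with $g$ on the direction space, and $|v|_x\le4C_1\sqrt K$. By (F1), $X$ contains the unit ball around $x$, so $|g|_x\le1$. Thus (1) holds with

$$M=4C_1\sqrt K,\qquad V=M^2,\qquad V_0=1,\qquad\varepsilon=0 .$$

Take $\beta=\sigma KL$, $B=\lceil n/\beta\rceil$ and $\alpha=c'\sqrt{\sigma L/(\Lambda n)}$. As before, there are at most $\lceil\beta\rceil\le R+1$ blocks. Condition (3) holds for small $c'$, since $B\le2n/\beta$ and $n\ge\sigma KL\Lambda$.

By (F3) and (F4), $\Phi\le CKL$. For fixed $a$, the estimate $\langle p(a)-x_t^u,v_t^u\rangle$ is conditionally unbiased, and replacing $a$ by $p(a)$ loses at most $2$ in total. Lemma 4 bounds the pseudo-regret by

$$\frac{CKL}\alpha+C\alpha n\Big(1+\frac Km\Big)+2\le CK\sqrt{\frac{nL\Lambda}\sigma}.\qquad∎$$

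## VII. Proofs of the Lower Bounds

### A. Network Regret under Oblivious Jamming

*Proof of Theorem 4.* Make each channel *good* independently with probability $\pi=k/(2K)\le1/4$. Within a window of $n'$ slots, the gains are independent Bernoulli variables. Their mean is $1/2+\Delta$ on good channels and $1/2$ on the others. Outside the window, all gains are zero. There are two cases.

- If $s=\min\{m,K/k\}$, the window is the whole horizon. Give every SU all past observations of all SUs. At most $N=nks$ slot–channel pairs are observed.
- Otherwise $s=R+1$. The window is the longest interval without a round inside it, so $n'\ge n/s$. During the window an SU sees only its own $N=kn'$ observations.

In both cases $N\ge K$. Set $\Delta=\sqrt{K/(480N)}\le1/4$.

Fix an SU and condition on all randomness of the protocol. The likelihood factorizes over channels, so their types remain independent under the posterior. Let $\pi_f$ be the posterior probability that $f$ is good. It is a martingale.

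One observation of $f$ increases $\ln(\pi/\pi_f)$, in conditional expectation, by the Bernoulli divergence

$$\mathrm{kl}\big(\tfrac12+\Delta\pi_f,\ \tfrac12+\Delta\big)\le6\Delta^2 .$$

Let $\psi(r)=r-1-\ln r\ge0$. At every slot we therefore have $\mathbb E\sum_f\psi(\pi_f/\pi)\le6\Delta^2N$.

For all $r>0$ we have $r\le\frac54+5\psi(r)$. So the expected number of good channels that the SU chooses in any slot of the window is at most

$$\pi\Big(\frac{5k}4+30\Delta^2N\Big)\le\frac{5k}{16}+\frac k{32}=\frac{11k}{32}.$$

Let $H$ be the number of good channels. For integers $H\ge0$ we have $(H-k)_+\le H(H-1)/(2k)$. Hence

$$\mathbb E\min\{H,k\}\ge\frac k2-\frac k8=\frac{12k}{32}.$$

Some fixed strategy contains $\min\{H,k\}$ good channels. Every SU thus has expected regret at least $n'\Delta k/32$. In both cases this is at least $\sqrt{kKn/s}/C$. ∎

### B. Individual Regret under Adaptive Jamming

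*Proof of Theorem 5.* Let $\tau=\lfloor K/k\rfloor$ and cut time into windows of $\tau$ slots. Call a complete window *quiet* if no round falls strictly inside it. The number $W$ of quiet windows satisfies

$$W\ge\lfloor n/\tau\rfloor-R\ge\frac n{4\tau}.$$

Outside the quiet windows, all gains equal $1/2$.

*The jammer.* At the start of each quiet window, it draws independent uniform signs $\theta_f\in\{\pm1\}$ and sets $\mu_f=0$. In each slot, it draws independent Bernoulli gains with means

$$\frac12+\frac{\theta_f-\mu_f}4 .$$

After SU $u$ observes channel $f$, the jammer updates

$$\mu_f\leftarrow\mu_f+\tfrac12(2g_{t,f}-1)(1-\mu_f^2).$$

*The reward of SU $u$.* Condition on all randomness of the protocol, on everything before the window, and on the observations of $u$ so far in the window. The likelihood of these observations factorizes over channels, and the update is Bayes' rule. By induction, the signs are conditionally independent with means $\mu_f$.

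Every gain thus has conditional mean $1/2$, and the expected total reward of $u$ is $kn/2$.

*The reward of the best strategy.* Each observation increases $\mathbb E\mu_f^2$ by at most $1/4$. So $\sum_f\mathbb E\mu_f^2\le k\tau/4\le K/4$ in every slot. By conditional independence,

$$\mathbb E\big[(g_{t,f}-\tfrac12)\,\theta_{f'}\big]=\tfrac14\,\mathbb E(1-\mu_{t,f}^2)\,\mathbf 1\{f=f'\}.$$

Let $\gamma_f=\frac14\sum_t\mathbb E(1-\mu_{t,f}^2)\ge0$, summed over the slots of quiet windows. The average of $\gamma_f$ over the channels is at least $3W\tau/16$. Take the $2k$ channels with the largest $\gamma_f$ and group them into $k$ pairs.

For a pair $(f,f')$, let $Y=\sum_t(g_{t,f}-g_{t,f'})$. Let $T$ be the sum of $\theta_f-\theta_{f'}$ over the quiet windows. Both are sums of martingale differences indexed by windows, so

$$\mathbb E[YT]=\gamma_f+\gamma_{f'},\qquad \mathbb EY^2\le W\tau^2,\qquad \mathbb E|T|^3\le CW^{3/2}.$$

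Hölder's inequality gives $(\mathbb E[YT])^3\le\mathbb E|Y|\cdot\mathbb EY^2\cdot\mathbb E|T|^3$. Summing over pairs and using convexity of the cube,

$$\sum_{\text{pairs}}\mathbb E|Y|\ge\frac{k\,(3W\tau/8)^3}{CW^{5/2}\tau^2}\ge\frac{k\tau\sqrt W}C\ge\frac{\sqrt{kKn}}C .$$

Consider the strategy that takes, in hindsight, the better channel of each pair. Its expected reward is $kn/2+\frac12\sum_{\text{pairs}}\mathbb E|Y|$. Subtracting the reward of $u$ proves the theorem. ∎

## VIII. Conclusion

For $k$-out-of-$K$ access with $k\le K/2$, common gains and a long enough horizon, $O(m\ln n)$ scheduled control rounds give the network the regret of unlimited communication up to $O(\ln K)$. This holds even against an adaptive jammer. Giving the speed-up to every individual SU against such a jammer takes $\Omega(kn/K)$ rounds.

For general strategy sets our protocol uses $K$ times as many rounds, and we do not know whether this factor is needed. Our bounds are worst-case bounds. Combining them with the gap-dependent stochastic rates and the unknown long-term power constraints considered in [1] is not addressed here.
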